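\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\vX}{\mathbf{X}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Sharp Limits on the Tail Weights of\\ Convex Multiple Scaled Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

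\begin{document}
\maketitle

\begin{abstract}
A multiple scaled distribution gives each principal direction its own tail weight, but its contours need not be convex. The tail weights compatible with convex contours are studied when the weight variables have an arbitrary joint distribution. If the density is quasi-concave, then the tail indices of any two directions differ by a factor of at most $3+2\sqrt2$ in the absence of skewness, and at most $4+2\sqrt2$ in general. Neither constant can be lowered in any dimension $p\ge2$. Without skewness, the attainable stretched exponential tail exponents are characterized exactly; for example, an exponential tail in one direction forces an exponent of at least $2/9$ in the others. Finally, a multiple scaled $t$-distribution with comonotone weights is considered. It is shown to be quasi-concave whenever the ratio of its largest to its smallest degrees of freedom is below an explicit value, which always exceeds $2$ and tends to $3+2\sqrt2$ as the degrees of freedom grow in a fixed dimension.
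\end{abstract}

\section{Introduction}

In model-based clustering, a cluster is usually identified with one component of a finite mixture, so the choice of component density decides what a cluster can look like. Two properties are often wanted. The first is flexible tails, which led from Gaussian components to multivariate $t$ components \citep{peel00} and to the generalized hyperbolic distribution \citep[GHD;][]{browne15}. The second is convex contours, which guard against one component covering several visibly distinct groups \citep[Section~9.1]{mcnicholas16}. The $t$-distribution and the GHD have convex contours \citep[Corollary~2]{yu17}, but a single weight variable governs their tails in all directions.

\cite{forbes14} and \cite{wraith15} remove this restriction by attaching an independent weight to each eigenvector of the scale matrix. \cite{tortora19} observe that the resulting multiple scaled distributions can lose convexity, and that the multiple scaled $t$-distribution always does. They prove that the multiple scaled GHD (MSGHD) has convex contours if all of its index parameters exceed one. Under that condition the density is log-concave, and every direction has an exponential tail. They also introduce a coalesced GHD, whose weights are all equal with some probability and are independent otherwise. Its weights are therefore dependent, which suggests a question. If the dependence between the weights may be chosen freely, how different can the tails of a convex cluster be?

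The answer is that they can differ, but only by a universal factor. After the model is set out (Section~\ref{sec:model}), the best possible factor is shown to be $3+2\sqrt2$ without skewness and $4+2\sqrt2$ with it, and an exact analogue is given for symmetric distributions with stretched exponential tails (Section~\ref{sec:convex}). The bounds are matched by weights that are powers of a common variable, and a convex multiple scaled $t$-distribution is obtained for an explicit range of degrees of freedom (Section~\ref{sec:construct}). Numerical values follow (Section~\ref{sec:illus}), and the main proofs are in two appendices.

The closest earlier results on convexity concern either a single weight \citep{yu17} or independent weights \citep{tortora19}; the second case rests on the theory of separable quasi-convex functions of \cite{debreu82}. Comonotone weights are not new: they underlie the grouped $t$-copula \citep{daul03}, the $t$-copula with multiple degrees of freedom \citep{luo10}, and grouped normal variance mixtures \citep{hintz20}. Nor is the device of proving convexity by integrating out a variable from an $s$-concave density, which is used for skewed families by \cite{azzalini12} and \cite{murray17}. To our knowledge, no bound on tail weights under convexity has been given for dependent weights, and convexity has not been established for these comonotone models with unequal degrees of freedom.

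\section{Multiple Scaled Distributions}\label{sec:model}

Let $p\ge2$. Let $\vW=(W_1,\ldots,W_p)$ have any distribution on $(0,\infty)^p$, and let $N_1,\ldots,N_p$ be standard Gaussian variables, independent of each other and of $\vW$. For a skewness parameter $\valpha\in\R^p$, put
\begin{equation}\label{eq:model}
X_j=\alpha_jW_j+\sqrt{W_j}\,N_j,\qquad j=1,\ldots,p.
\end{equation}
A \emph{multiple scaled distribution} is the distribution of $\mathbf\Gamma(\boldsymbol\mu+\mathbf\Phi^{1/2}\vX)$, where $\mathbf\Gamma$ is orthogonal and $\mathbf\Phi$ is diagonal and positive definite. Affine maps preserve convexity, so we work with $\vX$ itself. Its density is
\begin{equation}\label{eq:dens}
f(\vx)=e^{\valpha^\top\vx}L(x_1^2,\ldots,x_p^2),\qquad
L(\mathbf s)=\E\prod_{j=1}^p\frac{1}{\sqrt{2\pi W_j}}\exp\left\{-\frac{s_j}{2W_j}-\frac{\alpha_j^2W_j}{2}\right\}.
\end{equation}
We always use this version of the density, which takes values in $(0,\infty]$. The function $L$ is a Laplace transform that is finite on $(0,\infty)^p$. There it is smooth, has negative partial derivatives, and is log-convex by H\"older's inequality.

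The generalized inverse Gaussian (GIG) density with concentration $\omega>0$ and index $\lambda\in\R$ is
\begin{equation}\label{eq:gig}
h(w\mid\omega,\lambda)\propto w^{\lambda-1}\exp\{-\omega(w+1/w)/2\},\qquad w>0.
\end{equation}
Equal GIG weights give the GHD, independent GIG weights give the MSGHD, and a random choice between the two gives the coalesced GHD. Independent inverse-gamma weights with $\valpha=\zero$ give the multiple scaled $t$-distribution of \cite{forbes14}.

\begin{definition}
The density $f$ is quasi-concave, or has convex contours, if $\{\vx: f(\vx)\ge c\}$ is convex for every $c>0$.
\end{definition}

\begin{definition}
The tail index and the tail exponent of a random variable $Y$ are
$$\nu(Y)=\sup\{r>0:\E|Y|^r<\infty\},\qquad \theta(Y)=\sup\{r>0:\E\exp(|Y|^r)<\infty\},$$
with $\sup\emptyset=0$. Write $\nu_j=\nu(X_j)$ and $\theta_j=\theta(X_j)$, and use the subscripts $\min$ and $\max$ for their extreme values over $j$.
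\end{definition}

The tail index of a $t$ variable is its degrees of freedom. The tail exponent is $2$ for a Gaussian variable and $1$ for a generalized hyperbolic variable. In model \eqref{eq:model}, $\nu_j\in[0,\infty]$ and $\theta_j\in[0,2]$.

\section{Cluster Convexity and Tail Weight}\label{sec:convex}

Consider independent GIG weights first. \citet[Appendix~B]{tortora19} suggest that the conditions of \cite{debreu82} might allow a quasi-concave MSGHD with some negative index parameters. In fact, their sufficient condition can only be extended to its boundary.

\begin{proposition}\label{prop:indep}
An MSGHD with $p\ge2$ is quasi-concave if and only if $\lambda_j\ge1$ for all $j$.
\end{proposition}
\begin{proof}
The density is a product of univariate generalized hyperbolic densities $f_j$, and $f_j$ is log-concave if and only if $\lambda_j\ge1$ \citep[Corollary~1]{yu17}. This gives sufficiency. For necessity, take $i\ne j$. Because $f_i(y)\sim Cy^{\lambda_i-1}e^{-cy}$ as $y\to\infty$, with $c>0$, the quasi-concave functions $f_j(x)f_i(y+n)/f_i(n)$ converge pointwise to $f_j(x)e^{-cy}$. The limit is quasi-concave, so $\{(x,y):cy\le\log f_j(x)\}$ is convex. Hence $f_j$ is log-concave.
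\end{proof}

Now let the weights be arbitrary. Convexity by itself puts no limit on the tail indices. Indeed, let $T$ have density $t^{-2}$ on $(1,\infty)$ and draw a point uniformly from $\prod_j[-T^{1/\nu_j},T^{1/\nu_j}]$. The resulting density has boxes as its upper-level sets and has tail indices $\nu_1,\ldots,\nu_p$. The multiple scaled form by itself puts no limit on them either. The two properties together do.

\begin{theorem}\label{thm:poly}
Let the density \eqref{eq:dens} be quasi-concave, with $\vW$ having any distribution. Then, for all $i\neq j$,
\begin{equation}\label{eq:kappa}
\nu_i\le\kappa_{ij}\,\nu_j,\qquad
\kappa_{ij}=\begin{cases}
3+2\sqrt2&\text{if }\alpha_i=\alpha_j=0,\\
4+2\sqrt2&\text{if }\alpha_i=0\text{ and }\alpha_j\ne0,\\
1&\text{if }\alpha_i\ne0.
\end{cases}
\end{equation}
For every $p\ge2$, each of the three constants is best possible.
\end{theorem}

The tails are not assumed to be regularly varying. The last case says that a skewed coordinate must have the smallest tail index. The theorem extends from the principal axes to all directions, and so to the observed variables.

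\begin{corollary}\label{cor:dir}
If \eqref{eq:dens} is quasi-concave, then $\nu(\vc^\top\vX)\le(4+2\sqrt2)\,\nu(\vd^\top\vX)$ for all non-zero $\vc,\vd\in\R^p$. If $\valpha=\zero$, the constant can be replaced by $3+2\sqrt2$.
\end{corollary}
\begin{proof}
Clearly $\nu(\vd^\top\vX)\ge\nu_{\min}$. Choose $j$ with $c_j\ne0$. Given $\vW$, the variable $\vc^\top\vX$ is Gaussian with variance at least $c_j^2W_j$, so $\nu(\vc^\top\vX)\le\nu(\sqrt{W_j})$. The right-hand side is $\nu_j$ if $\alpha_j=0$. Otherwise it is $2\nu_j$, which equals $2\nu_{\min}$ by Theorem~\ref{thm:poly}. The result follows from \eqref{eq:kappa}.
\end{proof}

For lighter tails the permitted ratio is smaller. Without skewness, it can be found exactly, including the boundary case.

\begin{theorem}\label{thm:exp}
Let $(\theta_1,\ldots,\theta_p)\in[0,2]^p$ with $\theta_{\max}>0$. There is a quasi-concave density \eqref{eq:dens} with $\valpha=\zero$ and these tail exponents if and only if
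\begin{equation}\label{eq:exp}
\theta_{\max}\le\left(\sqrt2+\sqrt{1-\theta_{\max}/2}\right)^2\theta_{\min}.
\end{equation}
\end{theorem}

The factor in \eqref{eq:exp} is $2$ when $\theta_{\max}=2$ and rises to $3+2\sqrt2$ as $\theta_{\max}\to0$. The inequalities in Theorems~\ref{thm:poly} and~\ref{thm:exp} are proved in Appendix~\ref{app:bounds}. The idea is that convexity bounds the Hessian of $-\log f$ from below along a contour, whereas log-convexity of $L$ bounds it from above. Together, the two bounds limit how fast the contours can elongate as the level falls. Sharpness is shown in the next section.

\section{Convex Multiple Scaled Distributions}\label{sec:construct}

For $-1\le\eta\le1$, define
$$a_\pm(\eta)=1+\frac{\eta\pm\sqrt{2-\eta^2}}{2}.$$
These numbers satisfy
\begin{equation}\label{eq:roots}
a_++a_-=2+\eta,\qquad a_+a_-=(1+\eta)^2/2,\qquad 0\le a_-\le1\le a_+,\qquad a_\pm(-\eta)=a_\pm(\eta)-\eta.
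\end{equation}
For $0\le\eta\le1$, put
\begin{equation}\label{eq:rho}
\rho(\eta)=\frac{a_+(\eta)}{a_-(\eta)}=\frac{2+\eta+\sqrt{2-\eta^2}}{2+\eta-\sqrt{2-\eta^2}}.
\end{equation}
This function decreases from $\rho(0)=3+2\sqrt2$ to $\rho(1)=2$. The two theorems of this section are proved in Appendix~\ref{app:construct}.

\subsection{Powers of a Common Weight}

\begin{theorem}\label{thm:power}
Let $0<\eta\le1$.
\begin{enumerate}
\item[(a)] Let $T$ have density proportional to $t^{-\lambda-1}e^{-1/t}$, $\lambda>0$, and let $W_j=T^{a_j}$ with $a_-(\eta)\le a_j\le a_+(\eta)$. Suppose that $\alpha_j=0$ whenever $a_j\ne1$, and that $\eta(4\lambda+2\sum_ja_j)\ge(1-\eta)^2$. Then $f$ is quasi-concave, with $\nu_j=2\lambda/a_j$ if $\alpha_j=0$ and $\nu_j=\lambda$ otherwise.
\item[(b)] Let $Y$ have the GIG density \eqref{eq:gig}, and let $W_j=Y^{m_j}$ with $a_-(\eta)\le\eta(1+m_j)\le a_+(\eta)$. Suppose that $\valpha=\zero$ and $\lambda\ge(1+\eta)^2/(4\eta^2)+\sum_jm_j/2$. Then $f$ is quasi-concave, with $\theta_j=2/(1+m_j)$.
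\end{enumerate}
\end{theorem}

When every power equals one, (a) gives $t$ and skew-$t$ distributions, and (b) gives a symmetric GHD.

Part (a) shows that the constants in Theorem~\ref{thm:poly} are best possible. Let $\nu_1,\ldots,\nu_p$ be any positive finite numbers with
\begin{equation}\label{eq:attain}
\frac{\nu_{\max}}{\nu_{\min}}\le\rho(\eta),\qquad\eta=\frac{2}{2+p+6\nu_{\min}}.
\end{equation}
Take $\valpha=\zero$, $2\lambda=a_+(\eta)\nu_{\min}$ and $a_j=2\lambda/\nu_j$. Because $a_+>3/2$ and $a_->1/4$, we have $\eta(4\lambda+2\sum_ja_j)\ge\eta(3\nu_{\min}+p/2)=1-\eta$, so these tail indices are attained. The bound in \eqref{eq:attain} is $3+2\sqrt2-O(1/(p+\nu_{\min}))$.

For the second constant, take $a_j=1$, $\alpha_j\ne0$, $a_i=a_-(\eta)$, $\alpha_i=0$ and $\lambda=1/(4\eta)$, with any remaining powers equal to one. Then $\nu_i/\nu_j=2/a_-(\eta)\to4+2\sqrt2$ as $\eta\to0$. For the third, take $\eta=1$, $a_i=1$ and $\alpha_i\ne0$. Then $\nu_i=\nu_j$ if $a_j=1$ and $\alpha_j\ne0$, and also if $a_j=2$ and $\alpha_j=0$.

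Part (b) gives sufficiency in Theorem~\ref{thm:exp}. It realizes every vector of tail exponents with entries in $[2\eta/a_+(\eta),\,2\eta/a_-(\eta)]$. By continuity, $\eta\in(0,1]$ can be chosen so that $2\eta/a_-(\eta)=\theta_{\max}$. From \eqref{eq:roots}, $(\sqrt{a_+}-\sqrt{2a_-})^2=a_--\eta$. Dividing by $a_-$ and using $\rho(\eta)\ge2$ gives
$$\rho(\eta)=\left(\sqrt2+\sqrt{1-\theta_{\max}/2}\right)^2.$$
Hence the interval contains every $\theta_j$ when \eqref{eq:exp} holds.

\subsection{A Convex Multiple Scaled $t$-Distribution}

The constant $3+2\sqrt2$ remains sharp if the coordinates are required to be exactly $t$-distributed. Let $F_k$ be the gamma distribution function with shape $k$ and unit scale, and let $Q$ be uniform on $(0,1)$. For $0<\nu_j<\infty$, set $\valpha=\zero$ and
\begin{equation}\label{eq:comon}
W_j=\frac{\nu_j/2}{F_{\nu_j/2}^{-1}(Q)},\qquad j=1,\ldots,p.
\end{equation}
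This is the construction of \cite{luo10} with uncorrelated Gaussian variables. Each $X_j$ has a $t$-distribution with $\nu_j$ degrees of freedom, as in \cite{forbes14}. Unlike the model with independent weights, it reduces to the multivariate $t$-distribution when the $\nu_j$ coincide.

\begin{theorem}\label{thm:t}
The multiple scaled $t$-distribution with weights \eqref{eq:comon} is quasi-concave if
$$\frac{\nu_{\max}}{\nu_{\min}}\le\rho\left(\frac{p}{p+\nu_{\min}}\right).$$
In particular, it is quasi-concave in every dimension if $\nu_{\max}\le2\nu_{\min}$.
\end{theorem}

By Theorem~\ref{thm:poly}, no joint distribution of the same weights gives convex contours if $\nu_{\max}/\nu_{\min}>3+2\sqrt2$. Thus, for fixed $p$ and $\nu_{\min}\to\infty$, comonotone weights reach the largest ratio that any dependence structure can.

\section{Illustrations}\label{sec:illus}

Table~\ref{tab:t} evaluates Theorems~\ref{thm:poly} and~\ref{thm:t} for the multiple scaled $t$-distribution. For example, degrees of freedom $(4,15)$ give a convex bivariate cluster under \eqref{eq:comon}, whereas $(4,24)$ cannot do so under any joint distribution of the weights.

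\begin{table}[!ht]
\caption{\label{tab:t}Values of $\nu_{\max}$ for which convexity is guaranteed (rounded down) or impossible (rounded up).}
\medskip
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}lrrrr}
\hline
$\nu_{\min}$&2&4&8&30\\
\hline
Convex under \eqref{eq:comon} for $p=2$, if $\nu_{\max}\le$&6.4&15.4&36.0&160.4\\
Convex under \eqref{eq:comon} for $p=10$, if $\nu_{\max}\le$&4.7&10.5&24.5&127.3\\
Not convex under any dependence, if $\nu_{\max}\ge$&11.7&23.4&46.7&174.9\\
\hline
\end{tabular*}
\end{table}

Next, consider any convex multiple scaled cluster without skewness. If one direction has a Cauchy tail, then Corollary~\ref{cor:dir} shows that no direction has a finite sixth moment. If one coordinate is Gaussian, then Theorem~\ref{thm:exp} gives $\theta_j\ge1$ for all $j$. If one coordinate is generalized hyperbolic, then it gives $\theta_j\ge2/9$ for all $j$. The last value is attained for $p=2$ by $\vW=(Y,Y^8)$, where $Y$ is GIG with $\lambda\ge27/2$; this is Theorem~\ref{thm:power}(b) with $\eta=1/5$.

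\section{Discussion}

Convex contours and direction-dependent tails have been shown to be compatible in multiple scaled models, but only within a fixed range. With independent GIG weights, convexity is the same as log-concavity. With comonotone weights, polynomial tails of different orders become possible, and the multivariate $t$-distribution is retained as a special case. Beyond the ratios $3+2\sqrt2$ and $4+2\sqrt2$, no weight distribution gives a convex cluster, so a component of a different form is needed.

Several questions are left open. We have not determined whether the first two constants in \eqref{eq:kappa} are attained by positive finite tail indices, or only approached. For given $p$ and $\nu_{\min}$, the best ratio without skewness is known only to lie between the bound in \eqref{eq:attain} and $3+2\sqrt2$. Theorem~\ref{thm:exp} does not cover skewness. Finally, parameter estimation and clustering performance have not been studied here. The model \eqref{eq:comon} is a natural candidate for such work because its density is a one-dimensional integral and the constraints $\nu_i\le2\nu_j$ are linear.

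\appendix

\section{Bounds on the Tail Weights}\label{app:bounds}

\subsection{Background}

Throughout this appendix, $f$ is quasi-concave. After changing the signs of some coordinates, we may assume that $\alpha_k\ge0$ for all $k$. The letter $C$ denotes constants that do not depend on the level. Define
$$K_\tau=\{\vx:f(\vx)\ge e^{-\tau}\},\qquad v(\tau)=\mathrm{vol}(K_\tau),\qquad A_j(\tau)=\sup_{\vx\in K_\tau}|x_j|,\qquad\ell_j=\log A_j,$$
and $\ell_{\max}=\max_j\ell_j$. All of these are non-decreasing in $\tau$.

Restricting the expectation in \eqref{eq:dens} to a compact set of weights gives $f(\vx)\ge C^{-1}e^{-C\|\vx\|^2}$. Hence there are $c_0,\tau_0>0$ such that, for $\tau\ge\tau_0$, the set $K_\tau$ contains the closed ball about the origin of radius $c_0\sqrt\tau\ge3$. Also, $v(\tau)\le e^\tau$. For each $\vx\in K_\tau$, the convex set $K_\tau$ contains a cone of height $\|\vx\|$ over a unit $(p-1)$-dimensional ball, so $\|\vx\|\le Ce^\tau$. Therefore,
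\begin{equation}\label{eq:apriori}
1\le\ell_j(\tau)\le C\tau,\qquad v(\tau)\le2^p\prod_{k=1}^pA_k(\tau),\qquad\tau\ge\tau_0.
\end{equation}

\begin{lemma}\label{lem:layer}
For every non-decreasing $\psi:[0,\infty)\to[0,\infty)$,
$$4^{-p}\int_{\tau_0}^\infty\psi(A_j(\tau)/2)\,e^{-\tau}v(\tau)\,d\tau\le\E\psi(|X_j|)\le\psi(A_j(\tau_0))+\int_{\tau_0}^\infty\psi(A_j(\tau))\,e^{-\tau}v(\tau)\,d\tau.$$
\end{lemma}
\begin{proof}
We have $f(\vx)=\int_\R e^{-\tau}1\{\vx\in K_\tau\}\,d\tau$, which gives the upper bound. For the lower bound, choose $\vx^*$ in the closure of $K_\tau$ with $|x_j^*|=A_j(\tau)$. The set $\frac34\vx^*+\frac14K_\tau$ lies in that closure, has volume $4^{-p}v(\tau)$, and satisfies $|x_j|\ge A_j(\tau)/2$.
\end{proof}

It remains to compare the growth of the widths $A_j$. This is done separately for coordinates without and with skewness.

\subsection{Coordinates without Skewness}

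Put $G(\vy)=-\log f(e^{y_1},\ldots,e^{y_p})$, which is smooth on $\R^p$, and let $\vz$ and $\mH$ be its gradient and Hessian. Let $I=\{k:\alpha_k=0\}$. Note that $z_k>0$ for $k\in I$.

\begin{lemma}\label{lem:hess}
At every point,
\begin{align}
\vv^\top\mH\vv&\ge\sum_kz_kv_k^2&&\text{if }\vz^\top\vv=0,\label{eq:lower}\\
\vc^\top\mH\vc&\le2\sum_kz_kc_k^2&&\text{if }c_k=0\text{ for all }k\notin I.\label{eq:upper}
\end{align}
\end{lemma}
\begin{proof}
Let $g=-\log f$ and $x_k=e^{y_k}$. Along the straight line through $\vx$ with direction $(x_kv_k)_k$, the first two derivatives of $g$ at $\vx$ are $\vz^\top\vv$ and $\vv^\top\mH\vv-\sum_kz_kv_k^2$. A quasi-convex function has no strict local maximum on a line, which gives \eqref{eq:lower}.

With the other coordinates fixed, $g$ is a concave function of $(s_k)_{k\in I}$, where $s_k=e^{2y_k}$, because $L$ is log-convex. Its second derivative in these variables in the direction $(2s_kc_k)_{k\in I}$ is $\vc^\top\mH\vc-2\sum_kz_kc_k^2$. This gives \eqref{eq:upper}.
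\end{proof}

The next lemma follows the point of each contour at which a weighted geometric mean of the coordinates is largest, and finds a quantity that is monotone along this curve.

\begin{lemma}\label{lem:curve}
Suppose that $I\ne\emptyset$, and let $\vq$ have positive entries that sum to one. For each $\tau\ge\tau_0$, there is a unique pair $(\vy(\tau),Z(\tau))$ with
\begin{equation}\label{eq:curve}
G(\vy)=\tau,\qquad\nabla G(\vy)=Z\vq,\qquad Z>0.
\end{equation}
It depends smoothly on $\tau$ and satisfies
\begin{equation}\label{eq:width}
\ell_k(\tau)+\log q_k\le y_k(\tau)\le\ell_k(\tau),\qquad\frac{d}{d\tau}\,\vq^\top\vy(\tau)=\frac1{Z(\tau)}.
\end{equation}
Let $\vc$ vanish outside $I$ and satisfy $\vq^\top\vc=1$, let $\vd\in\R^p$, and put
\begin{equation}\label{eq:gamma}
M=\sum_kq_k\{c_k^2+(c_k+d_k)^2\},\qquad\gamma_k=q_k(M-2d_k).
\end{equation}
Then $\log Z(\tau)-\sum_k\gamma_ky_k(\tau)$ is non-increasing.
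\end{lemma}
\begin{proof}
The set $K_\tau\cap(0,\infty)^p$ is non-empty, bounded, and closed relative to $(0,\infty)^p$. Hence $\sum_kq_k\log x_k$ attains a maximum on it, necessarily where $f=e^{-\tau}$. The gradient of $G$ never vanishes because $I\ne\emptyset$, so the Lagrange condition gives a solution of \eqref{eq:curve}.

Conversely, take any solution and put $x_k=e^{y_k}$. For $\vxi\in K_\tau$, the segment from $\vx$ to $\vxi$ lies in $K_\tau$, so the derivative of $-\log f$ at $\vx$ in the direction $\vxi-\vx$ is non-positive. That is,
\begin{equation}\label{eq:tangent}
\sum_kq_k\xi_k/x_k\le1\qquad\text{for all }\vxi\in K_\tau.
\end{equation}
By the inequality of arithmetic and geometric means, $\vx$ is then the unique maximizer, so the solution is unique. Because $\alpha_k\ge0$, the point $(|\xi_1|,\ldots,|\xi_p|)$ belongs to $K_\tau$ whenever $\vxi$ does. Thus \eqref{eq:tangent} gives $q_kA_k\le x_k\le A_k$.

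The Jacobian of the two equations in \eqref{eq:curve} with respect to $(\vy,Z)$ is non-singular. Indeed, $\vz^\top\vv=0$ and $\mH\vv=\zeta\vq$ imply $\vv^\top\mH\vv=0$, so $\vv=\zero$ by \eqref{eq:lower}, and then $\zeta=0$. Smoothness follows from the implicit function theorem and uniqueness.

Let $\vb=Z\,d\vy/d\tau$ and $Z'=dZ/d\tau$. Differentiating \eqref{eq:curve} gives
$$\vq^\top\vb=1,\qquad\mH\vb=ZZ'\vq.$$
The first identity completes \eqref{eq:width}. The vector $\vv=\vc-\vb$ satisfies $\vz^\top\vv=0$ and $\vv^\top\mH\vv=\vc^\top\mH\vc-ZZ'$. Both parts of Lemma~\ref{lem:hess} now apply and, after division by $Z$, give
$$Z'\le2\sum_kq_kc_k^2-\sum_kq_k(b_k-c_k)^2.$$
Using $(b_k-c_k)^2\ge2d_k(b_k-c_k)-d_k^2$ and $\vq^\top\vb=1$, we obtain
$$Z'\le M-2\sum_kq_kd_kb_k=\sum_k\gamma_kb_k.$$
Dividing by $Z$ proves the last assertion.
\end{proof}

\begin{lemma}\label{lem:sym}
Let $i\ne j$ and $\alpha_i=0$. Suppose that either
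\begin{enumerate}
\item[(i)] $(\gamma,\delta)=(4,\,2-\sqrt2)$, or
\item[(ii)] $\alpha_j=0$ and $(\gamma,\delta)=(2(u+1),\,2u/(u+2))$ for some $u>0$.
\end{enumerate}
For each $\varepsilon\in(0,\delta)$ there is a constant $C$ such that, for all $\sigma>\tau\ge\tau_0$,
\begin{equation}\label{eq:sym}
(\delta-\varepsilon)\ell_j(\tau)+\log(\sigma-\tau)\le(\gamma+\varepsilon)\ell_i(\sigma)+\log\ell_{\max}(\sigma)+C.
\end{equation}
\end{lemma}
\begin{proof}
First let $p=2$, and list coordinates in the order $(i,j)$. In case (i), take
$$\vq=\left(2\sqrt2-2,\ 3-2\sqrt2\right),\qquad\vc=\left(\frac{\sqrt2+1}{2},\ 0\right),\qquad\vd=\left(-\frac1{\sqrt2},\ 2+\sqrt2\right),$$
for which $M=2+\sqrt2$. In case (ii), take
$$\vq=\frac{\big((u+1)(u+2),\ u\big)}{u^2+4u+2},\qquad\vc=\left(\frac{2(u+1)}{u+2},\ -u\right),\qquad\vd=\left(-\frac{2u}{u+2},\ 2(u+1)\right),$$
for which $M=2(u^2+2u+2)/(u+2)$. In both cases, $\vq^\top\vc=1$ and \eqref{eq:gamma} gives $(\gamma_i,\gamma_j)=(\gamma,-\delta)$.

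If $p>2$, let $M_0>0$ be the value of $M$ just found and let $\zeta>0$ be small. Multiply $q_i$ and $q_j$ by $1-\zeta$, and divide $c_i$ and $c_j$ by $1-\zeta$. For the other coordinates, set $q_k=\zeta/(p-2)$, $c_k=0$ and $d_k=M_0$. Then $M\to M_0$ as $\zeta\to0$. We may therefore fix $\zeta$ so that $\gamma_i\le\gamma+\varepsilon$, $\gamma_j\le-\delta+\varepsilon$, and $\gamma_k<0$ for every other $k$.

In either case, Lemma~\ref{lem:curve} gives
$$\log Z(s)\le(\gamma+\varepsilon)\ell_i(s)-(\delta-\varepsilon)\ell_j(s)+C,\qquad s\ge\tau_0.$$
By \eqref{eq:width} and the mean value theorem, some $s\in(\tau,\sigma)$ satisfies
$$\frac{\sigma-\tau}{Z(s)}=\vq^\top\{\vy(\sigma)-\vy(\tau)\}\le C\ell_{\max}(\sigma).$$
Combine the last two displays, and use $\ell_i(s)\le\ell_i(\sigma)$ and $\ell_j(s)\ge\ell_j(\tau)$.
\end{proof}

\subsection{Coordinates with Skewness}

\begin{lemma}\label{lem:skew}
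If $\alpha_i>0$ and $j\ne i$, then $\ell_j(\tau)\le\ell_i(\tau)+C\sqrt\tau$ for $\tau\ge\tau_0$.
\end{lemma}
\begin{proof}
Fix a choice of sign and let $B(\tau,r)=\sup\{\pm x_j:\vx\in K_\tau,\ x_i=r\}$. This is concave in $r$ on the projection of $K_\tau$. With $R=c_0\sqrt\tau$, the projection contains $[-R,R]$, and $B(\tau,\cdot)$ is non-negative there. Concavity gives
\begin{equation}\label{eq:conc}
B(\tau,-1)\ge(1-1/R)B(\tau,0),\qquad B(\tau,r)\le(1+|r|/R)B(\tau,0),
\end{equation}
the second inequality holding on the whole projection. By \eqref{eq:dens}, changing $x_i$ from $1$ to $-1$ multiplies $f$ by $e^{-2\alpha_i}$. Hence $B(\tau,-1)=B(\tau-2\alpha_i,1)$, and \eqref{eq:conc} yields
$$B(\tau,0)\le(1+C/\sqrt\tau)\,B(\tau-2\alpha_i,0)$$
for large $\tau$. Iterating gives $B(\tau,0)\le e^{C\sqrt\tau}$. The second inequality in \eqref{eq:conc}, applied for both signs, then gives $A_j(\tau)\le\{1+A_i(\tau)\}e^{C\sqrt\tau}$.
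\end{proof}

\subsection{Proofs of the Bounds}

\begin{proof}[Proof of \eqref{eq:kappa}]
There is nothing to prove if $\nu_i=0$. Otherwise, let $0<r<\nu_i/\kappa_{ij}$, and choose $\varepsilon\in(0,1/10)$ with $r^*=r(\kappa_{ij}+2\varepsilon)<\nu_i$. We claim that
\begin{equation}\label{eq:compare}
\ell_k(\tau)\le(\kappa_{ik}+\varepsilon)\,\ell_i(\tau+1)+C\sqrt\tau\qquad\text{for all }k\ne i.
\end{equation}
If $\alpha_i\ne0$, this follows from Lemma~\ref{lem:skew}. If $\alpha_i=0$, it follows from \eqref{eq:apriori} and Lemma~\ref{lem:sym} with $\sigma=\tau+1$, because $\gamma/\delta$ equals $4+2\sqrt2$ in case (i) and equals $3+2\sqrt2$ in case (ii) with $u=\sqrt2$. Note that $\kappa_{ik}+\varepsilon<7$.

Put $\zeta=1/\{16(r+p)\}$ and let $\tau$ be large. If $\ell_i(\tau+1)\le\zeta\tau$, then $\ell_{\max}(\tau)\le8\zeta\tau$, so $A_j(\tau)^re^{-\tau}v(\tau)\le2^pe^{-\tau/2}$ by \eqref{eq:apriori}. Otherwise, $C\sqrt\tau\le\varepsilon\ell_i(\tau+1)$, so $A_j(\tau)^r\le A_i(\tau+1)^{r^*}$. In both cases,
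$$A_j(\tau)^re^{-\tau}v(\tau)\le2^pe^{-\tau/2}+A_i(\tau+1)^{r^*}e^{-\tau}v(\tau+1).$$
Because $\E|X_i|^{r^*}<\infty$, the lower bound in Lemma~\ref{lem:layer} shows that the right-hand side is integrable. The upper bound then gives $\E|X_j|^r<\infty$. Hence $\nu_j\ge\nu_i/\kappa_{ij}$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:exp}]
Choose $i$ with $\theta_i=\theta_{\max}$, and put $b=1/\theta_{\max}\ge1/2$. For $0<r<\theta_i$, apply the lower bound in Lemma~\ref{lem:layer} with $\psi(x)=\exp(x^r)$, keeping only the integral over $[\tau,\infty)$. This gives $\exp\{(A_i(\tau)/2)^r-\tau\}\le C$, and so $\limsup\ell_i(\tau)/\log\tau\le b$. Lemma~\ref{lem:sym} with $\sigma=\tau+1$ and \eqref{eq:apriori} then show that $\ell_{\max}(\tau)=O(\log\tau)$.

For $j\ne i$, let $b_j=\limsup\ell_j(\tau)/\log\tau$. Apply Lemma~\ref{lem:sym}(ii) with $\sigma=2\tau$, divide by $\log\tau$, and let $\tau\to\infty$ and then $\varepsilon\to0$. We obtain $\delta b_j+1\le\gamma b$, that is,
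$$b_j\le3b-\frac12+ub+\frac{2b-1}{u}\qquad\text{for all }u>0.$$
Taking the infimum over $u$ gives
$$b_j\le3b-\frac12+2\sqrt{b(2b-1)}=b\left(\sqrt2+\sqrt{1-\theta_{\max}/2}\right)^2.$$
If $r<1/b_j$, then $A_j(\tau)^r=o(\tau)$. Also, $v$ grows at most polynomially by \eqref{eq:apriori}. The upper bound in Lemma~\ref{lem:layer} therefore gives $\E\exp(|X_j|^r)<\infty$. Hence $\theta_j\ge1/b_j$, which proves \eqref{eq:exp}.
\end{proof}

\section{Quasi-Concavity under Comonotone Weights}\label{app:construct}

\subsection{A Sufficient Condition}

We use the following endpoint case of the marginalization theorem of \cite{borell75} and \cite{brascamp76}: if $F$ is positive on $\R^p\times(0,\infty)$ and $1/F$ is convex, then $\vx\mapsto\int_0^\infty F(\vx,t)\,dt$ is quasi-concave. For functions of $t>0$, a dot denotes the operator $t\,d/dt$.

\begin{lemma}\label{lem:criterion}
Let $W_j=w_j(T)$, where the $w_j$ and the density $h$ of $T$ are smooth and positive on $(0,\infty)$. Suppose that $w_j(t)=t$ whenever $\alpha_j\ne0$. Put
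$$a_j=\dot w_j/w_j,\qquad U=-\log h+\frac12\sum_j\log w_j.$$
If, for some $\eta\in[-1,1]$ and all $j$ and $t$,
\begin{equation}\label{eq:criterion}
a_-(\eta)\le a_j\le a_+(\eta),\qquad\dot a_j\le0,\qquad\ddot U+\eta\dot U\ge(1+\eta)^2/4,
\end{equation}
then $f$ is quasi-concave.
\end{lemma}
\begin{proof}
Let $V(\vx,t)=U(t)+\sum_jS_j$, where $S_j=x_j^2/\{2w_j(t)\}$. The joint density of $(\vX,T)$ is $(2\pi)^{-p/2}\exp\{-V(\vx-t\valpha,t)\}$. Linear substitutions preserve convexity, so it suffices to show that $e^V$ is convex.

Let primes denote derivatives at $s=0$ along a line $s\mapsto(\vx+s\vxi,\,t(1+sr))$, and put $\beta=(1+\eta)r$. Then $U'=r\dot U$ and $U''=r^2(\ddot U-\dot U)$, so
$$U''+\beta U'=r^2(\ddot U+\eta\dot U)\ge\beta^2/4.$$
Dropping the subscript $j$, we also have
$$2wS'=2x\xi-arx^2,\qquad2wS''=2\xi^2-4arx\xi+(a^2+a-\dot a)r^2x^2.$$
Completing the square and using \eqref{eq:roots},
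$$2w(S''+\beta S')=2\left\{\xi+\frac{1+\eta-2a}{2}\,rx\right\}^2+\{(a_+-a)(a-a_-)-\dot a\}\,r^2x^2\ge0.$$
Summing gives $V''+\beta V'\ge\beta^2/4$. Therefore,
$$(e^V)''=e^V\{V''+(V')^2\}\ge e^V(V'-\beta/2)^2\ge0,$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
(a) Up to an additive constant, $U=k\log t+1/t$ with $k=\lambda+1+\sum_ja_j/2$. Hence
$$\ddot U+\eta\dot U=\eta k+(1-\eta)/t\ge\eta+(1-\eta)^2/4=(1+\eta)^2/4,$$
and Lemma~\ref{lem:criterion} applies. The tail indices follow because $\E T^r<\infty$ exactly when $r<\lambda$.

(b) Put $T=Y^{1/\eta}$ and $a_j=\eta m_j$. By \eqref{eq:roots}, $a_-(-\eta)\le a_j\le a_+(-\eta)$; in particular, $m_j\ge0$. Up to an additive constant, $U=-n\log t+\omega(t^\eta+t^{-\eta})/2$ with $n=\eta\lambda-1-\eta\sum_jm_j/2$. Hence
$$\ddot U-\eta\dot U=\eta n+\omega\eta^2t^{-\eta}\ge(1+\eta)^2/4-\eta=(1-\eta)^2/4,$$
and Lemma~\ref{lem:criterion} applies with $-\eta$ in place of $\eta$.

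Let $\theta=2/(1+m_j)$. The event $\{|X_j|>x\}$ contains the intersection of the independent events $\{Y>x^\theta\}$ and $\{N_j^2>x^\theta\}$, and is contained in their union. Both $Y$ and $N_j^2$ have exponential tails, so $-\log\Pr(|X_j|>x)$ lies between two positive multiples of $x^\theta$ for large $x$. Thus $\theta_j=\theta$.
\end{proof}

\subsection{The Multiple Scaled $t$-Distribution}

\cite{vanzwet64} shows that gamma distributions are ordered by convex transformations: if $0<k<l$, then $x\mapsto F_l^{-1}(F_k(x))$ is concave on $(0,\infty)$. We also need the fact that this map is convex when both axes are logarithmic.

\begin{lemma}\label{lem:gamma}
Let $0<k\le l$, $\varphi(s)=\log F_l^{-1}(F_k(e^s))$ and $r=\varphi'$. Then
$$k/l\le r\le1,\qquad0\le r'\le r(1-r).$$
\end{lemma}
\begin{proof}
The case $k=l$ is trivial, so let $k<l$. Write $x=e^s$, $y=e^{\varphi(s)}$ and $D=r'/r$. Because $y$ is a concave function of $x$ that vanishes at zero, $r\le1$. Because its slope $ry/x$ is non-increasing, $D\le1-r$.

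Differentiating $F_l(y)=F_k(x)$ gives
$$r=\frac{xF_k'(x)}{yF_l'(y)}=\frac{\Gamma(l)\,x^ke^{-x}}{\Gamma(k)\,y^le^{-y}},\qquad D=k-x-r(l-y).$$
As $s\to-\infty$, we have $kF_k(x)=xF_k'(x)\{1+x/(k+1)+O(x^2)\}$, with the corresponding expansion for $F_l(y)$, and $x=O(y^{l/k})=o(y)$. Hence $r=(k/l)\{1+y/(l+1)+o(y)\}$ tends to $k/l$ from above. As $s\to\infty$, we have $F_k'(x)\sim1-F_k(x)=1-F_l(y)\sim F_l'(y)$ and $x\sim y$, so $r\to1$. It remains to prove that $D\ge0$.

Suppose that $D<0$ on a maximal open interval $(s_1,s_2)$, so that $r$ is strictly decreasing there. If $s_1=-\infty$, then $r$ would tend to $k/l$ from below. If $s_2=\infty$, then $r$ would exceed one. Both endpoints are therefore finite, with $D(s_1)=D(s_2)=0$ and $D'(s_1)\le0\le D'(s_2)$. Put $J=r^2y/x$. Then
$$D'=x(J-1)-rD(l-y),\qquad(\log J)'=2D+r-1.$$
The first identity gives $J(s_1)\le1\le J(s_2)$. The second shows that $J$ is strictly decreasing on $(s_1,s_2)$, a contradiction.
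\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:t}]
Let $\eta=p/(p+\nu_{\min})$, $a=a_+(\eta)$ and $k=\nu_{\min}/2$, so that $\eta k=p(1-\eta)/2$. The variable $T=\{F_k^{-1}(Q)\}^{-1/a}$ has density proportional to $t^{-ak-1}\exp(-t^{-a})$. Let $\varphi_j$ and $r_j$ be as in Lemma~\ref{lem:gamma} with $l=\nu_j/2$. The weights \eqref{eq:comon} are then
$$w_j(t)=(\nu_j/2)\exp\{-\varphi_j(-a\log t)\},$$
so $a_j=ar_j$ and $\dot a_j=-a^2r_j'$. By Lemma~\ref{lem:gamma} and the assumption $\nu_{\max}/\nu_{\min}\le\rho(\eta)$,
$$a_-(\eta)\le a_j\le a,\qquad-a_j(a-a_j)\le\dot a_j\le0.$$
Only the last condition in \eqref{eq:criterion} remains. We have
\begin{align}
\ddot U+\eta\dot U&=\eta(ak+1)+a(a-\eta)t^{-a}+\frac12\sum_j(\dot a_j+\eta a_j)\nonumber\\
&\ge\eta+\frac{pa(1-\eta)}2-\frac12\sum_ja_j(a-\eta-a_j).\label{eq:last}
\end{align}

Put $R=\sqrt{2-\eta^2}$ and $d=R-\eta\in[0,\sqrt2]$, so that $a-\eta=1+d/2$ and $a_j\ge1-d/2$. The summand $a_j(1+d/2-a_j)$ is at most $d$ if $a_j\le1$, and at most $(1+d/2)d/2\le d$ if $a_j>1$. Moreover,
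$$a(1-\eta)-d=(R-1)(R-\eta)/2\ge0.$$
Each summand in \eqref{eq:last} is therefore at most $a(1-\eta)$. For an index with $\nu_j=\nu_{\min}$, we have $a_j=a$ and the summand is negative. It follows that
$$\ddot U+\eta\dot U\ge\eta+\frac{a(1-\eta)}2\ge\eta+\frac{(1-\eta)^2}4=\frac{(1+\eta)^2}4.$$
Lemma~\ref{lem:criterion} now shows that $f$ is quasi-concave. The final assertion holds because $\rho\ge2$.
\end{proof}

\end{document}
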